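# Dimension-free rounding of diagonal SDP solutions for square systems of homogeneous quadratic inequalities over the complex unit sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $n$ homogeneous quadratic inequalities $|x_i|^2\le |(Ax)_i|^2$ on the unit sphere of $\mathbb C^n$, where $A$ is an arbitrary complex square matrix. We prove that they have a common solution whenever their SDP relaxation has a *diagonal* solution with slack factor $3+2\sqrt2$. This factor does not depend on $n$, whereas Gaussian rounding needs a factor of order $n$. In particular, every complex square matrix with rows of unit Euclidean norm admits $x\ne0$ with $|Ax|\ge(\sqrt2-1)|x|$ componentwise. Over the reals no such constant exists.

We also consider minimizing a Hermitian form under $n$ such inequalities with one extra free variable, assuming that this variable vanishes at no feasible point. Every diagonal SDP solution with slack factor $4/(\varepsilon^2(1-\varepsilon))$ is then, within a factor $1\pm\varepsilon$ in the semidefinite order, a nonnegative combination of feasible rank-one matrices. The proofs are existential. They combine the Schwarz–Pick lemma with integration by parts on the polydisc.

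**Keywords** Quadratically constrained quadratic programming · Rank-one decomposition · Duality gap · Structured singular value · Sign-complex spectral radius

**Mathematics Subject Classification** 90C20 · 90C22 · 90C26 · 15A42 · 93D09

## 1 Introduction

The SDP relaxation of a quadratically constrained quadratic program returns a positive semidefinite matrix, from which one wishes to recover feasible vectors. With very few constraints this is well understood.

- Sturm and Zhang [15] decompose the matrix into rank-one terms that all satisfy one given real constraint. Huang and Zhang [6] do so for two complex constraints.
- Ai and Zhang [2] determine when the relaxation of the CDT problem is tight.
- Nguyen, Nguyen and Sheu [9] determine when it is tight for a real quadratic form on the unit sphere under two homogeneous inequalities. The only obstruction is a rank-two configuration, which they call Property J. Ai, Liang and Yuan [1] extend this test.

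The paper [9] closes by asking for an estimate of the loss when the relaxation is not tight. We take up this question as the number of constraints grows, and look for estimates that do not depend on that number. Our problem is

$$
(\mathrm P)\qquad
\begin{aligned}
v(\mathrm P)=\min\ & u^*Q_0u\\
\text{s.t. }\ & |x_i|^2\le |b_ix_0+(Ax)_i|^2,\quad i=1,\dots,n,\\
& \|u\|=1,\quad u=(x_0,x)\in\mathbb C\times\mathbb C^n,
\end{aligned}
$$

where $Q_0$ is Hermitian, $A=(a_{ij})\in\mathbb C^{n\times n}$ and $b\in\mathbb C^n$. Each variable $x_1,\dots,x_n$ is bounded by one constraint, and the right-hand sides may depend on all variables. The real version with $n=2$ is a case of the problem in [9], and Property J occurs in it (Example 2).

The feasible points of (P) with $x_0=0$ are the solutions of the square system

$$
(\mathrm H)\qquad |x_i|^2\le |(Ax)_i|^2,\quad i=1,\dots,n,\qquad \|x\|=1 .
$$

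We call them *recession points* of (P). Moduli of vectors and matrices, and inequalities between vectors, are taken entrywise. System (H) is solvable exactly when $\mu(A)\ge1$, where

$$
\mu(A)=\max\{t\ge0:\ |Ax|\ge t|x|\ \text{ for some } 0\neq x\in\mathbb C^n\}.
$$

This number is Doyle's structured singular value for complex diagonal uncertainty [5, 11]. It is also Rump's sign-complex spectral radius [14]. Its SDP relaxation is

$$
\bar\mu(A)^2=\max\{\gamma:\ \gamma X_{ii}\le (AXA^*)_{ii}\ \text{for all } i,\ \ \operatorname{tr}X=1,\ X\succeq0\}. \tag{1}
$$

We say that a matrix $X$ as in (1) has *slack factor* $\gamma$. How large must $\gamma$ be to force a solution of (H)?

If $x$ is a complex Gaussian vector with covariance $X$, each constraint fails with probability $O(1/\gamma)$. A union bound therefore succeeds when $\gamma$ is of order $n$, as in the analysis of Luo, Sidiropoulos, Tseng and Zhang [7]. Some growth with $n$ is unavoidable, because Treil [16] proved that $\bar\mu/\mu$ is unbounded.

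Now restrict $X$ to be diagonal. Throughout the paper we write

$$
B=\big(|a_{ij}|^2\big)_{i,j=1}^n,\qquad \Lambda=3+2\sqrt2 ,
$$

and $\rho$ denotes the spectral radius. The largest slack factor of a diagonal $X$ is $\rho(B)$. Comparisons between such Perron roots and $\mu$, or its real counterpart $\mu_{\mathbb R}$, have a literature of their own.

- Rump [14] proved $\rho(|A|)\le\Lambda n\,\mu(A)$.
- Bünger and Seeger [4, Proposition 22] proved $\rho(B)^{1/2}\le\Lambda\sqrt n\,\mu_{\mathbb R}(A)$ for real $A$.
- Zhang [17] improved results of this kind by means of plank theorems and Gaussian estimates.

To our knowledge, all published bounds on $\rho(B)^{1/2}/\mu(A)$ for general $A$ grow at least like $\sqrt n$. Ball's complex plank theorem [3] does not directly remove this growth, since it controls the norm of $x$ and not its coordinates.

Our main result, Theorem 1, is that for every $n$ and every $A\in\mathbb C^{n\times n}$,

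$$
\rho(B)^{1/2}\le(1+\sqrt2)\,\mu(A). \tag{2}
$$

When (P) has no recession point, Theorem 2 adds an approximate rank-one decomposition of diagonal solutions with enough slack, in which every term satisfies all $n$ constraints. Theorem 3 extends the solvability statement to Hermitian forms of any rank with mutually orthogonal positive parts.

The idea is to sample the ratios $x_i/(Ax+b)_i$ independently, instead of sampling $x$. Every sample is then feasible, but its coordinates depend on one another. We show that their correlations are governed by products of opposite entries of a resolvent, and that the sums of these products are bounded independently of $n$.

Section 2 establishes this fact. Section 3 contains the theorems and their consequences. Section 4 gives examples showing the limits of the statements.

## 2 (P) with no recession point

Throughout this section we assume that (H) has no solution, that is, $\mu(A)<1$.

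Let $\mathbb D$ be the open unit disc, and put $Z=\operatorname{diag}(z)$ for $z\in\overline{\mathbb D}^n$. If $x=ZAx$, then $|x|\le|Ax|$ and hence $x=0$. So $I-ZA$ is invertible, and so is $I-AZ$, which has the same determinant. Define

$$
G=(I-AZ)^{-1}A,\qquad y=(I-AZ)^{-1}b,\qquad x=Zy. \tag{3}
$$

These functions of $z$ are holomorphic near $\overline{\mathbb D}^n$. Since $y=Ax+b$ and $|x|\le|y|$, the vector $(1,x)$ satisfies the $n$ inequalities of (P) for every $z\in\overline{\mathbb D}^n$.

Write $\partial_k=\partial/\partial z_k$ and $\bar\partial_k=\partial/\partial\bar z_k$. Differentiating the inverse in (3) gives

$$
\partial_kG_{ij}=G_{ik}G_{kj},\qquad \partial_ky_j=G_{jk}y_k. \tag{4}
$$

We also set

$$
w_j=1-|z_j|^2,\qquad g_j=w_jG_{jj}-\bar z_j .
$$

The first lemma is an application of the Schwarz–Pick inequality on the polydisc [12].

**Lemma 1** *Suppose that $\mu(A)<1$. For every $z\in\mathbb D^n$ and every $j$, we have $|g_j|<1$ and*

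$$
\sum_{k\ne j}w_jw_k\,|G_{jk}G_{kj}|\le1-|g_j|^2 .
$$

**Proof** Let $Z^0$ be $Z$ with $z_j$ replaced by $0$. Let $G^0$ be the corresponding value of $G$, and put $f=G^0_{jj}$. Then

$$
I-AZ=(I-AZ^0)(I-z_jG^0e_je_j^T).
$$

The last factor has determinant $1-z_jf$. This is nonzero for all $|z_j|\le1$, and $f$ does not depend on $z_j$, so $|f|<1$.

The factorization also gives $(I-z_jG^0e_je_j^T)G=G^0$. Its $(j,j)$ entry reads $(1-z_jf)G_{jj}=f$. Therefore

$$
g_j=\frac{f-\bar z_j}{1-z_jf}\in\mathbb D .
$$

Keep $z_j$ fixed. Then $g_j$ is holomorphic in the other variables, and $\partial_kg_j=w_jG_{jk}G_{kj}$ for $k\neq j$ by (4). Choose unimodular numbers $\omega_k$ with $\omega_kG_{jk}G_{kj}\ge0$ at the given point $z$. For $\lambda\in\mathbb D$, let $h(\lambda)$ be the value of $g_j$ after each $z_k$ with $k\ne j$ is replaced by

$$
\frac{z_k+\omega_k\lambda}{1+\bar z_k\omega_k\lambda}.
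$$

The map $h:\mathbb D\to\mathbb D$ is holomorphic, with

$$
h(0)=g_j,\qquad h'(0)=\sum_{k\ne j}w_jw_k|G_{jk}G_{kj}| .
$$

The inequality $|h'(0)|\le1-|h(0)|^2$ completes the proof. □

Now fix $\kappa>1$. Let $z_1,\dots,z_n$ be independent random points of $\mathbb D$, each with density $\frac{\kappa}{\pi}(1-|\zeta|^2)^{\kappa-1}$. With $x$ and $y$ given by (3), put

$$
X=\mathbb E\,xx^*,\qquad v_j=\mathbb E|y_j|^2,\qquad V=\operatorname{diag}(v).
$$

The function $x$ is holomorphic and vanishes at $z=0$, and the law of $z$ is invariant under multiplication by unimodular scalars. Hence $\mathbb Ex=0$ by the mean value property. Since $y=Ax+b$, we obtain

$$
v_i=|b_i|^2+(AXA^*)_{ii}. \tag{5}
$$

The next lemma says that $X$ is comparable to a diagonal matrix, with constants independent of $n$, $A$ and $b$. Identity (7) in its proof is an analogue of the isometry formula for the Skorokhod integral in Gaussian analysis [10].

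**Lemma 2** *Suppose that $\mu(A)<1$.*

*(i) If $\kappa=1+\sqrt2$, then $X\succeq\Lambda^{-1}V$.*

*(ii) If $0<\varepsilon<1$ and $\kappa=4/\varepsilon^2$, then $(1-\varepsilon)V\preceq\kappa X\preceq(1+\varepsilon)V$.*

**Proof** Let $\varphi$ be a $C^1$ function on $\overline{\mathbb D}^n$. The function $w_k^\kappa\varphi$ is $C^1$ and vanishes where $|z_k|=1$. Its derivatives $\partial_k$ and $\bar\partial_k$ therefore have integral zero over the $k$-th disc. This means that

$$
\kappa\,\mathbb E[\bar z_k\varphi]=\mathbb E[w_k\partial_k\varphi],\qquad
\kappa\,\mathbb E[z_k\varphi]=\mathbb E[w_k\bar\partial_k\varphi]. \tag{6}
$$

*Off-diagonal entries.* Let $j\ne k$. Apply the first formula of (6) in the variable $z_k$, and then the second in the variable $z_j$. Since $G$ and $y$ are holomorphic, (4) gives

$$
\begin{aligned}
X_{jk}=\mathbb E[\bar z_k\,z_jy_j\bar y_k]
&=\kappa^{-1}\,\mathbb E[z_j\,w_kG_{jk}y_k\bar y_k]\\
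&=\kappa^{-2}\,\mathbb E\big[w_jw_k\,G_{jk}y_k\,\overline{G_{kj}y_j}\big].
\end{aligned} \tag{7}
$$

The numbers $c_{jk}=w_jw_k|G_{jk}G_{kj}|$ are symmetric in $j$ and $k$. For $p\in\mathbb C^n$, the inequality $2st\le s^2+t^2$ and Lemma 1 yield

$$
\begin{aligned}
\Big|\sum_{j\ne k}\bar p_jX_{jk}p_k\Big|
&\le\kappa^{-2}\,\mathbb E\sum_{j\ne k}c_{jk}\,|p_jy_j|\,|p_ky_k|\\
&\le\kappa^{-2}\,\mathbb E\sum_j|p_jy_j|^2\sum_{k\ne j}c_{jk}\\
&\le\kappa^{-2}\sum_j|p_j|^2\,\mathbb E\big[(1-|g_j|^2)|y_j|^2\big].
\end{aligned} \tag{8}
$$

*Diagonal entries.* Apply (6) in the variable $z_j$ to $\varphi=z_j|y_j|^2$. By (4), $\partial_j\varphi=(1+z_jG_{jj})|y_j|^2$. Moreover, $w_j(1+z_jG_{jj})=1+z_jg_j$. Taking real parts, we find

$$
\kappa X_{jj}=\kappa\,\mathbb E\big[|z_j|^2|y_j|^2\big]=\mathbb E\big[(1+\operatorname{Re}(z_jg_j))\,|y_j|^2\big]. \tag{9}
$$

*Proof of (i).* Put $\sigma=1/\kappa=\sqrt2-1$, so that $\sigma^2=1-2\sigma=\Lambda^{-1}$. By (8),

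$$
p^*Xp\ge\sum_j|p_j|^2\,\mathbb E\Big[\big(|z_j|^2-\sigma^2(1-|g_j|^2)\big)|y_j|^2\Big].
$$

Expanding and using $1-2\sigma=\sigma^2$, one checks the identity

$$
|z_j|^2-\sigma^2(1-|g_j|^2)
=\sigma^2\big(1+|g_j+\bar z_j|^2\big)+2\sigma\Big(|z_j|^2-\sigma\big(1+\operatorname{Re}(z_jg_j)\big)\Big).
$$

After multiplication by $|y_j|^2$, the last term has expectation zero by (9). Hence $p^*Xp\ge\sigma^2\sum_j|p_j|^2v_j$.

*Proof of (ii).* Since $|g_j|<1$, (9) gives $\kappa X_{jj}\le2v_j$. By (9) again and the Cauchy–Schwarz inequality,

$$
|\kappa X_{jj}-v_j|\le\mathbb E\big[|z_j||y_j|^2\big]\le(X_{jj}v_j)^{1/2}\le\sqrt{2/\kappa}\;v_j .
$$

Together with (8), this gives

$$
|p^*(\kappa X-V)p|\le\Big(\sqrt{\tfrac2\kappa}+\tfrac1\kappa\Big)p^*Vp
=\Big(\tfrac{\varepsilon}{\sqrt2}+\tfrac{\varepsilon^2}{4}\Big)p^*Vp\le\varepsilon\,p^*Vp .
$$

This proves (ii). □

## 3 Rank-one solutions from diagonal solutions

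We now drop the standing assumption of Sect. 2 and state the main theorem.

**Theorem 1** *Let $A\in\mathbb C^{n\times n}$. Suppose that a nonzero vector $d\ge0$ satisfies*

$$
(3+2\sqrt2)\,d_i\le\sum_{j=1}^n|a_{ij}|^2d_j,\qquad i=1,\dots,n. \tag{10}
$$

*Then (H) has a solution in $\mathbb C^n$. Moreover, (2) holds for every $A\in\mathbb C^{n\times n}$. In particular, if every row of $A$ has Euclidean norm at least $1$, then*

$$
|Ax|\ge(\sqrt2-1)\,|x|\qquad\text{for some }0\ne x\in\mathbb C^n .
$$

For real $A$, a solution $x$ of (H) gives a real solution $\operatorname{Re}(xx^*)$ of the relaxation, of rank at most two. Example 2 shows that real rank one cannot be reached with any constant slack factor.

The second theorem is an approximate counterpart, for diagonal matrices, of the decompositions in [6, 15]. It allows any number of constraints.

**Theorem 2** *Suppose that (P) has no recession point. Let $0<\varepsilon<1$ and $K=4/(\varepsilon^2(1-\varepsilon))$. Let $D=\operatorname{diag}(d_0,\dots,d_n)\succeq0$ be nonzero and satisfy*

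$$
K d_i\le|b_i|^2d_0+\sum_{j=1}^n|a_{ij}|^2d_j,\qquad i=1,\dots,n. \tag{11}
$$

*Then there are feasible points $u^1,\dots,u^N$ of (P), with $N\le(n+1)^2$, and weights $\alpha_l\ge0$ such that*

$$
(1-\varepsilon)D\preceq\sum_{l=1}^N\alpha_l\,u^lu^{l*}\preceq(1+\varepsilon)D .
$$

The proofs use two standard facts about an entrywise nonnegative matrix $M$.

- (F1) If $r\ge0$, $r\ne0$ and $Mr\ge tr$, then $\rho(M)\ge t$.
- (F2) We have $\rho(M)<t$ if and only if $Mr<tr$ for some vector $r>0$.

### 3.1 The proof of Theorem 1

Suppose that $\mu(A)<1$. Apply Sect. 2 with $b=(1,\dots,1)^T$ and $\kappa=1+\sqrt2$. By (5) and Lemma 2(i),

$$
v_i=1+(AXA^*)_{ii}\ge1+\Lambda^{-1}(AVA^*)_{ii}=1+\Lambda^{-1}(Bv)_i .
$$

Thus $v>0$ and $Bv<\Lambda v$. By (F2) we have proved that

$$
\mu(A)<1\ \Longrightarrow\ \rho(B)<\Lambda. \tag{12}
$$

Under (10), (F1) gives $\rho(B)\ge\Lambda$. So $\mu(A)\ge1$, and (H) is solvable.

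For arbitrary $A$ and any $t>\mu(A)$, applying (12) to $A/t$ gives $\rho(B)<\Lambda t^2$. Letting $t\downarrow\mu(A)$ proves (2).

Finally, if all rows of $A$ have norm at least $1$, then $\rho(B)\ge1$ by (F1) with $r=(1,\dots,1)^T$. Hence $\mu(A)\ge\sqrt2-1$. □

### 3.2 The proof of Theorem 2

Put $\kappa=4/\varepsilon^2=(1-\varepsilon)K$ and $d=(d_1,\dots,d_n)^T$. Since $\varepsilon^2(1-\varepsilon)\le4/27$, (12) gives

$$
K\ge27>\Lambda>\rho(B). \tag{13}
$$

If $d_0=0$, then $d\ne0$ and $Kd\le Bd$, which contradicts (F1) and (13). We may therefore scale $D$ so that $d_0=1$. Then (11) implies

$$
\kappa d_i\le|b_i|^2+(1-\varepsilon)(Bd)_i . \tag{14}
$$

We shrink the constraints until the variances match $d$. For $\theta\in[0,1]^n$, let $\Theta=\operatorname{diag}(\theta)$. Since $\mu(\Theta A)\le\mu(A)<1$, Sect. 2 applies to the data $(\Theta A,\Theta b)$ with the present $\kappa$. It produces a random vector $x^\theta$ with mean zero and covariance $X^\theta$, such that

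$$
|x^\theta|\le|\Theta(Ax^\theta+b)|\le|Ax^\theta+b| .
$$

Define

$$
h_i(\theta)=\mathbb E|(Ax^\theta+b)_i|^2=|b_i|^2+(AX^\theta A^*)_{ii}.
$$

The vector $x^\theta$ is jointly continuous in $(z,\theta)$ on a compact set, so $h_i$ is continuous. The numbers $v_i$ of Sect. 2 are now $v_i=\theta_i^2h_i(\theta)$. By Lemma 2(ii), $X^\theta\succeq K^{-1}V$, and thus

$$
h_i(\theta)\ge|b_i|^2+K^{-1}(Bv)_i . \tag{15}
$$

Let $\Pi$ be the projection of $\mathbb R$ onto $[0,1]$. By Brouwer's theorem, some $\theta\in[0,1]^n$ satisfies

$$
\theta_i=\Pi\big(\theta_i+\kappa d_i-\theta_i^2h_i(\theta)\big),\qquad i=1,\dots,n .
$$

Fix this $\theta$ and put $r=\kappa d-v$. We claim that $r=0$.

If $r_i<0$, the fixed point equation forces $\theta_i=0$. Then $v_i=0$ and $r_i=\kappa d_i\ge0$, a contradiction. Hence $r\ge0$.

If $r_i>0$, the fixed point equation forces $\theta_i=1$. Then $v_i=h_i(\theta)$, and (14) and (15) give

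$$
r_i\le(1-\varepsilon)(Bd)_i-K^{-1}(Bv)_i=K^{-1}(Br)_i .
$$

The inequality $r_i\le K^{-1}(Br)_i$ also holds when $r_i=0$. So $Kr\le Br$, and (F1) with (13) gives $r=0$.

We now have $V=\kappa\operatorname{diag}(d)$. Put $\hat u=(1,x^\theta)$. Since $x^\theta$ has mean zero, Lemma 2(ii) yields

$$
(1-\varepsilon)D\preceq\mathbb E\,\hat u\hat u^*=\begin{pmatrix}1&0\\0&X^\theta\end{pmatrix}\preceq(1+\varepsilon)D .
$$

As $z$ ranges over $\overline{\mathbb D}^n$, the matrices $\hat u\hat u^*$ form a compact subset of a real affine space of dimension $(n+1)^2-1$. By Carathéodory's theorem, their mean is a convex combination of at most $(n+1)^2$ of them. Each $\hat u/\|\hat u\|$ is feasible for (P), and the proof is complete. □

### 3.3 Forms of higher rank, and estimates of the gap

Theorem 1 extends to Hermitian forms of any rank. We list eigenvalues in decreasing order.

**Theorem 3** *Let $Q_i=S_i-T_i$ for $i=1,\dots,m$, where $S_i,T_i\succeq0$ are Hermitian $n\times n$ matrices and $S_iS_j=0$ for $i\ne j$. Suppose that*

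$$
(3+2\sqrt2)\sum_{l=1}^k\lambda_l(S_i)\le\sum_{l=1}^k\lambda_l(T_i)\qquad\text{for all $i$ and all $k=1,\dots,n$}. \tag{16}
$$

*Then some unit vector $x\in\mathbb C^n$ satisfies $x^*Q_ix\le0$ for all $i$. Condition (16) holds, for instance, when $\lambda_1(T_i)\ge(3+2\sqrt2)\operatorname{tr}S_i$ for all $i$.*

**Proof** The matrices $S_i$ commute, so after a unitary change of basis $S_i=\operatorname{diag}(s_{i1},\dots,s_{in})$. The sets $I_i=\{l:s_{il}>0\}$ are disjoint. If some index $l$ belongs to none of them, then $x=e_l$ is a solution. We may thus assume that they partition $\{1,\dots,n\}$.

Fix $i$. By (16), the vector $(\Lambda s_{il})_l$ is weakly majorized by the spectrum of $T_i$. Hence there is a vector $q$ with $q_l\ge\Lambda s_{il}$ for all $l$ that is majorized by this spectrum [8, Chap. 5]. By Horn's theorem [8, Chap. 9], $q$ is the diagonal of $U^*T_iU$ for some unitary $U$.

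The columns of $T_i^{1/2}U$ have squared norms $q_l$, and their outer products sum to $T_i$. Normalizing the columns with $l\in I_i$ gives unit vectors $a_l$ such that

$$
T_i\succeq\Lambda\sum_{l\in I_i}s_{il}\,a_la_l^* .
$$

Doing this for each $i$ defines $a_1,\dots,a_n$. Apply Theorem 1 to the matrix with rows $a_l^*$. It gives a unit vector $x$ with $|x_l|^2\le\Lambda|a_l^*x|^2$ for all $l$. Then

$$
x^*S_ix=\sum_{l\in I_i}s_{il}|x_l|^2\le\Lambda\sum_{l\in I_i}s_{il}|a_l^*x|^2\le x^*T_ix
$$

for every $i$. □

We next estimate duality gaps. Let $v(\mathrm{SP})$ be the value of the SDP relaxation of (P). With $K$ as in Theorem 2, consider the linear program

$$
v(\mathrm{LP}_\varepsilon)=\min\{\operatorname{tr}(Q_0D):\ D\succeq0\text{ is diagonal},\ \operatorname{tr}D=1,\ D\text{ satisfies (11)}\}.
$$

It is feasible, since $D=\operatorname{diag}(1,0,\dots,0)$ is allowed.

**Corollary 1** *If (P) has no recession point and $0<\varepsilon<1$, then*

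$$
v(\mathrm{SP})\le v(\mathrm P)\le v(\mathrm{LP}_\varepsilon)+\varepsilon\big(\lambda_{\max}(Q_0)-\lambda_{\min}(Q_0)\big).
$$

**Proof** Only the second inequality needs proof. Let $D$ solve the linear program, and let $Y$ be the sum given by Theorem 2. Put $R=Q_0-v(\mathrm P)I$.

Since the $u^l$ are feasible, $\operatorname{tr}(RY)\ge0$. Since $-\varepsilon D\preceq Y-D\preceq\varepsilon D$, the trace norm of $Y-D$ is at most $\varepsilon$. Hence $\operatorname{tr}(RD)\ge-\varepsilon\|R\|$. Finally, $\|R\|\le\lambda_{\max}(Q_0)-\lambda_{\min}(Q_0)$, because $v(\mathrm P)$ lies between these two eigenvalues. □

For sparse rows, the gap of the full relaxation (1) is bounded independently of the number of constraints.

**Corollary 2** *If each row of $A\in\mathbb C^{n\times n}$ has at most $s$ nonzero entries, then*

$$
\mu(A)\le\bar\mu(A)\le\rho(|A|)\le(1+\sqrt2)\sqrt s\;\mu(A).
$$

**Proof** The first inequality holds because (1) is a relaxation.

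Let $X$ be optimal in (1), and put $r_i=\sqrt{X_{ii}}$. Since $|X_{jk}|\le r_jr_k$, we have $\bar\mu(A)\,r\le|A|r$. The second inequality follows from (F1).

Let $p\geq 0$ be a Perron vector of $|A|$. By the Cauchy–Schwarz inequality,

$$
\rho(|A|)^2p_i^2\le s\sum_j|a_{ij}|^2p_j^2 .
$$

So $\rho(|A|)^2\le s\rho(B)$ by (F1), and (2) applies. □

Two further consequences concern entrywise products and random time-varying gains.

**Corollary 3** *Let $A,A'\in\mathbb C^{n\times n}$.*

*(i) The entrywise product satisfies $\mu(A\circ A')\le(3+2\sqrt2)\,\mu(A)\mu(A')$.*

*(ii) Suppose that $\rho(ZA)<1$ for every complex diagonal $Z$ with $\|Z\|\le1$. Let $Z(0),Z(1),\dots$ be random diagonal matrices whose diagonal entries are all independent, with mean zero and variance at most $3-2\sqrt2$. Then, for every fixed $\xi(0)$, the recursion $\xi(k+1)=Z(k)A\xi(k)$ satisfies $\mathbb E\|\xi(k)\|^2\to0$ geometrically.*

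**Proof** (i) Put $B'=(|a'_{ij}|^2)$, and take $t>\rho(B)$ and $t'>\rho(B')$. By (F2), there are $r,r'>0$ with $Br<tr$ and $B'r'<t'r'$. The Cauchy–Schwarz inequality gives

$$
\sum_j|a_{ij}a'_{ij}|\sqrt{r_jr'_j}<\sqrt{tt'}\sqrt{r_ir'_i}.
$$

By (F1) and (F2), $\mu(A\circ A')\le\rho(|A\circ A'|)<\sqrt{tt'}$. Let $t\downarrow\rho(B)$ and $t'\downarrow\rho(B')$, and use (2).

(ii) A solution of (H) would satisfy $x=ZAx$ for some diagonal $Z$ with $\|Z\|\le1$. So $\mu(A)<1$, and $\rho(\Lambda^{-1}B)<1$ by (12).

For $k\ge1$, independence shows that $\mathbb E\,\xi(k)\xi(k)^*$ is diagonal. Its diagonal $m(k)$ satisfies $m(k+1)\le\Lambda^{-1}B\,m(k)$, and the claim follows. □

## 4 Examples

The first example shows that (2) is optimal up to the value of the constant.

**Example 1** Let $A$ be unitary. An eigenvector shows that $\mu(A)\ge1$, and $\|Ax\|=\|x\|$ shows that $\mu(A)\le1$. The matrix $B$ is stochastic, so $\rho(B)=1$. The best constant in (2) therefore lies between $1$ and $1+\sqrt2$.

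Now put $\rho_p(A)=\rho\big((|a_{ij}|^p)\big)^{1/p}$. For $p\ge2$, the inequality $Br<tr$ with $r>0$ implies

$$
\sum_j|a_{ij}|^pr_j^{p/2}<t^{p/2}r_i^{p/2}.
$$

Hence $\rho_p(A)\le\rho_2(A)\le(1+\sqrt2)\mu(A)$ for every $A$. On the other hand, the unitary Fourier matrix has $\rho_p(A)=n^{1/p-1/2}$. So a dimension-free bound on $\rho_p/\mu$ exists exactly when $p\ge2$.

Direct sums of $s\times s$ Fourier matrices also show that the order $\sqrt s$ in the last inequality of Corollary 2 is optimal.

The second example shows that complex vectors are necessary. The matrix is a standard one in the theory of the sign-real spectral radius [13].

**Example 2** Let $a_{ij}=\operatorname{sign}(j-i)$. Then $\rho(B)=n-1$, so $X=I/n$ has slack factor $n-1$. For real $x$, put

$$
s_i=\sum_{j>i}x_j-\sum_{j\le i}x_j,\qquad i=0,\dots,n .
$$

Then $s_n=-s_0$ and $(Ax)_i^2-x_i^2=s_{i-1}s_i$.

Suppose that $x\ne0$ is real and $|Ax|\ge t|x|$ with $t>1$. If $x_i\ne0$, then $s_{i-1}s_i>0$. If $x_i=0$, then $s_{i-1}=s_i$. So all the $s_i$ have the same nonzero sign, which contradicts $s_n=-s_0$. Thus, over the reals, the constant in (10) would have to be at least $n-1$.

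For $n=3$ this obstruction is Property J. Put $q_i(x)=3x_i^2-(Ax)_i^2$, and minimize $q_1$ over the real unit sphere subject to $q_2\le0$ and $q_3\le0$. The vector $e_1$ is a Slater point, and the eigenvalues of $A^TA$ are $3,3,0$.

The rank-two matrix $X=A^TA/6$ has trace one, and its inner product with the matrix of each $q_i$ is zero. The multipliers $(1,1)$ give the dual matrix $3I-A^TA\succeq0$, of rank one. So the relaxation has value $0$, while the real minimum is positive by the sign argument above. By [9, Theorem 1], this instance has Property J.

The last example shows that the orthogonality assumption in Theorem 3 cannot be omitted.

**Example 3** Fix any $\gamma>0$. By compactness, there is a finite set $\mathcal N$ of unit vectors in $\mathbb C^2$ such that every unit vector $x$ satisfies $|a^*x|^2<1/(2\gamma)$ for some $a\in\mathcal N$. Consider the inequalities

$$
|x_j|^2\le\gamma\,|a^*x|^2,\qquad j=1,2,\quad a\in\mathcal N .
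$$

The diagonal matrix $I/2$ solves their relaxation with slack factor $\gamma$. Yet no unit vector solves them, because $\max_j|x_j|^2\ge1/2$.

## 5 Concluding remarks

For square systems of complex homogeneous quadratic inequalities, the loss in passing from the SDP relaxation to a vector is unbounded in general [16]. We have shown that it is at most $3+2\sqrt2$ for diagonal solutions. When (P) has no recession point, diagonal solutions with enough slack also admit an approximate decomposition into feasible rank-one matrices. These results concern complex variables and constraints of the stated form. They do not estimate the gap of a general real instance with Property J.

Three questions remain open here.

1. Does (2) hold with constant $1$? It does when $|a_{ij}|=|a_{ji}|$ for all $i,j$, since Lemma 1 at $z=0$ gives, after scaling, $\sum_k|a_{jk}a_{kj}|\le\mu(A)^2$ for every $j$.
2. Can (16) be weakened to a comparison of traces alone, with a larger absolute constant?
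3. Can the vector in Theorem 1 be found in polynomial time? Our proof argues by contradiction and gives no such algorithm.

## References

1. Ai, W., Liang, W., Yuan, J.: On the tightness of an SDP relaxation for homogeneous QCQP with three real or four complex homogeneous constraints. arXiv:2304.04174 (2023)
2. Ai, W., Zhang, S.: Strong duality for the CDT subproblem: a necessary and sufficient condition. *SIAM J. Optim.* **19**, 1735–1756 (2009)
3. Ball, K.: The complex plank problem. *Bull. Lond. Math. Soc.* **33**, 433–442 (2001)
4. Bünger, F., Seeger, A.: On sign-real spectral radii and sign-real expansive matrices. *Linear Algebra Appl.* **680**, 293–324 (2024)
5. Doyle, J.: Analysis of feedback systems with structured uncertainties. *IEE Proc. D* **129**, 242–250 (1982)
6. Huang, Y., Zhang, S.: Complex matrix decomposition and quadratic programming. *Math. Oper. Res.* **32**, 758–768 (2007)
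7. Luo, Z.-Q., Sidiropoulos, N.D., Tseng, P., Zhang, S.: Approximation bounds for quadratic optimization with homogeneous quadratic constraints. *SIAM J. Optim.* **18**, 1–28 (2007)
8. Marshall, A.W., Olkin, I., Arnold, B.C.: *Inequalities: Theory of Majorization and Its Applications*, 2nd edn. Springer, New York (2011)
9. Nguyen, V.-B., Nguyen, T.N., Sheu, R.-L.: Strong duality in minimizing a quadratic form subject to two homogeneous quadratic inequalities over the unit sphere. *J. Glob. Optim.* **76**, 121–135 (2020)
10. Nualart, D.: *The Malliavin Calculus and Related Topics*, 2nd edn. Springer, Berlin (2006)
11. Packard, A., Doyle, J.: The complex structured singular value. *Automatica* **29**, 71–109 (1993)
12. Rudin, W.: *Function Theory in Polydiscs*. Benjamin, New York (1969)
13. Rump, S.M.: Theorems of Perron–Frobenius type for matrices without sign restrictions. *Linear Algebra Appl.* **266**, 1–42 (1997)
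14. Rump, S.M.: Perron–Frobenius theory for complex matrices. *Linear Algebra Appl.* **363**, 251–273 (2003)
15. Sturm, J.F., Zhang, S.: On cones of nonnegative quadratic functions. *Math. Oper. Res.* **28**, 246–267 (2003)
16. Treil, S.: The gap between complex structured singular value $\mu$ and its upper bound is infinite. Preprint, https://www.math.brown.edu/~treil/papers/mu/mu1.pdf
17. Zhang, T.: Plank theorems, Gaussian probabilistic estimates and Rump's 100 Euro conjecture. arXiv:2603.07423 (2026)
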